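# A Sharp Null-Space Threshold for the Bias of Proximal Diffusion LMS Over Jointly Sparse Networks With $\ell_{\infty,1}$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal multitask diffusion LMS with $\ell_{\infty,1}$ regularization estimates vectors that share a support of size $s$ over a network of $N$ nodes. The known bound on its bias is inversely proportional to the smallest eigenvalue $\eta$ of the input covariances. For a non-cooperative node, $\eta$ drops out as soon as the covariance has the robust null space property with a constant $\rho<1$. This work determines when the same improvement is possible for the network, assuming Gaussian inputs and noise and small step-sizes. We introduce a coloring parameter $\beta$ of the graph and prove that the threshold is exactly $\rho=1/\beta$ when $s$ exceeds the squared maximum degree. Below the threshold, a suitable tuning makes the bias arbitrarily small, uniformly in $\eta$. Above it, for long enough filters, we construct node-dependent covariances on which every fixed tuning has a worst-case bias of order $1/\eta$. The threshold is $1/\sqrt N$ for complete graphs when $N$ divides $s$, and only $\sqrt2/N$ for ladders and even rings when $s$ is even. Mixing in soft thresholding restores a condition on $\rho$ that does not depend on $N$.

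**Index Terms**

Diffusion strategy, joint sparsity, proximal algorithm, $\ell_{\infty,1}$-norm, null space property, lower bound.

## I. Introduction

Diffusion strategies allow a network of agents to learn from streaming data through local exchanges [1]. In multitask networks, the agents estimate different vectors and cooperate through a regularizer that encodes what these vectors share [2], [3]. One such relation is a common sparse support. In [4], the authors promote it with mixed norms built on the $\ell_2$-norm. In [5], Jin, Chen, Richard and Chen use the $\ell_{\infty,1}$-norm over each neighborhood, and obtain a proximal step in closed form. For filters of length $L$, a common step-size and a regularization parameter $\lambda$, their Theorem 1 bounds the bias by $\sqrt L\,\lambda/\eta$, where $\eta$ is the smallest eigenvalue of the input covariances. The bounds in [3] and [6] have a similar form.

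This bound says little when some input direction is poorly excited, which is where a sparse prior should help most. In compressed sensing, the smallest eigenvalue is replaced by a null space or restricted isometry condition [7]. It is natural to ask whether the bound of [5] can be improved in the same way.

The closest results concern centralized batch estimators. In [8], the authors show that, with a common sensing matrix, uniform recovery by a sum of row norms requires the single-vector null space property. In [9], the authors prove that this property is also sufficient for the $\ell_{2,1}$-norm. In [10], the authors give sufficient conditions for $\ell_{\infty,1}$ support recovery that deteriorate with the number of tasks. For two tasks, they prove that it can need more samples than separate Lasso estimators, by a constant factor. Weak excitation has also been studied for other distributed algorithms in single-task networks [11], [12]. These works do not cover a maximum taken over the neighborhoods of a graph, and we know of no null space threshold for the recursion of [5].

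In this paper, we show that locality makes the required condition much stronger. The algorithm essentially shrinks a coefficient only at nodes where its magnitude is a local maximum. On the support, where shrinkage creates error, a whole independent set of nodes can be shrunk. Off the support, where shrinkage removes error, a single node of the entire network may be the only one shrunk. Our contributions are the following:

- We measure this imbalance by a graph parameter $\beta$, and derive an error bound free of $\eta$ when $\rho<1/\beta$ and the algorithm is suitably tuned.
- We construct examples where every fixed tuning has a bias of order $1/\eta$. They cover all $\rho>1/\beta$ when $s$ exceeds the squared maximum degree.
- We show that three other corrections, including a small modification of that of [5], only need a condition on $\rho$ that is independent of $N$ at fixed degree.

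All results concern the exact stochastic recursion. The reweighted variant of [5] is not considered.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $x^+=\max\{x,0\}$. The restriction of $h$ to an index set $\Omega$ is $[h]_\Omega$. When the time index is dropped, $h_{km}$ is the $m$-th entry of $h_k$, and *row* $m$ collects these entries over all nodes. The set $\mathcal N_k$ contains $k$ and its neighbors, and $\mathcal N_k^-=\mathcal N_k\setminus\{k\}$. The operator $\mathbb E_n$ is the expectation given all data before instant $n$.

## II. Problem Formulation

Let $G$ be a connected undirected graph with $N\ge2$ nodes, maximum degree $\Delta$, chromatic number $\chi$ and independence number $\alpha$. Node $k$ observes
$$d_{k,n}=x_{k,n}^\top w_k^\star+z_{k,n},$$
where the vectors $w_k^\star\in\mathbb R^L$ have a common support $S$ of size $s$. From a deterministic initial condition, Algorithms 1 and 2 of [5] iterate
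$$\psi_{k,n+1}=w_{k,n}+\mu_kx_{k,n}e_{k,n},\qquad w_{k,n+1}=\psi_{k,n+1}-\mu_k\lambda_k\,g_{k,n+1},\tag{1}$$
with $e_{k,n}=d_{k,n}-x_{k,n}^\top w_{k,n}$. Writing $a_{km}=\max_{\ell\in\mathcal N_k^-}|\psi_{\ell m}|$, the correction in [5, eqs. (55)–(56)] is
$$g_{km}=\operatorname{sign}(\psi_{km})\min\left\{1,\ \frac{\big(|\psi_{km}|-a_{km}\mathbf 1\{a_{km}>\tau\}\big)^+}{\mu_k\lambda_k}\right\}.\tag{2}$$
We use three consequences of (2):

- **(G1)** $|g_{km}|\le1$ and $g_{km}\psi_{km}\ge0$.
- **(G2)** If $a_{km}\ge|\psi_{km}|$ and $a_{km}>\tau$, then $g_{km}=0$.
- **(G3)** If $|\psi_{km}|\ge a_{km}+\mu_k\lambda_k$, then $g_{km}=\operatorname{sign}(\psi_{km})$.

The following assumptions hold throughout.

**A1** (*Gaussian data*): All regressors and noise samples are mutually independent, with $x_{k,n}\sim\mathcal N(0,R_k)$, $0\prec R_k\preceq I$, and $z_{k,n}\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.

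**A2** (*Admissible tuning*): $0<\mu_k\le1/(L+2)$, $\lambda_k>0$ and $\tau\ge0$.

For $0<\rho<1$, let $\mathcal R(\rho,\kappa)$ be the set of matrices $0\prec R\preceq I$ such that
$$\|[h]_\Omega\|\le\frac{\rho}{\sqrt s}\|[h]_{\Omega^c}\|_1+\kappa\sqrt{h^\top Rh}\quad\text{for all }h\text{ and all }|\Omega|\le s.\tag{3}$$
This is the $\ell_2$-robust null space property of $R^{1/2}$ [7, Ch. 4]. Applying (3) to coordinate vectors shows that every diagonal entry of $R$ is at least $\kappa^{-2}$, so $\kappa\ge1$.

Define
$$h_{k,n}=w_{k,n}-w_k^\star,\quad f_{k,n}=\mu_kx_{k,n}e_{k,n},\quad \tilde\psi_{k,n+1}=h_{k,n}+f_{k,n},\quad q_{k,n}=h_{k,n}^\top R_kh_{k,n},$$
and let $H_n$ be the matrix with columns $h_{k,n}$.

**Lemma 1.** *(Energy relation)* Consider (1), where the $g_{km}\in[-1,1]$ are any fixed measurable functions of $\psi_1,\dots,\psi_N$. Then
$$\mathbb E_n\|h_{k,n+1}\|^2\le\|h_{k,n}\|^2-\mu_kq_{k,n}+\mu_k^2L(\sigma^2+\lambda_k^2)-2\mu_k\lambda_k\,\mathbb E_n\langle g_{k,n+1},\tilde\psi_{k,n+1}\rangle.\tag{4}$$
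The Markov chain $H_n$ has a unique invariant law $\pi$. From every initial condition, its first and second moments converge to those of $\pi$, which are finite.

*Proof:* See Appendix A. ∎

The quantity of interest is the steady-state bias
$$B=\max_k\ \lim_{n\to\infty}\|\mathbb E h_{k,n}\|.$$

## III. A Coloring Parameter of the Network

An *assignment* is a family of sets $S_k\subseteq\{1,\dots,s\}$ that are disjoint at adjacent nodes. It describes a way of distributing the strict local maxima of $s$ rows over the network. Define
$$\beta=\max_{(S_k)}\ \sum_{k=1}^N\sqrt{|S_k|/s}.\tag{5}$$
Let $\beta_c$ be the same maximum restricted to assignments for which $\{k:S_k\ne\emptyset\}$ induces a connected subgraph.

**Proposition 1.** *(Evaluation of $\beta$)* We have
$$N\sqrt{\lfloor s/\chi\rfloor/s}\le\beta_c\le\beta\le\sqrt{N\alpha}.\tag{6}$$
Moreover, $\beta_c=\beta$ if $s>\Delta^2$.

*Proof:* For the lower bound, give $\lfloor s/\chi\rfloor$ indices to each color class. The upper bound follows from $\sum_k|S_k|\le s\alpha$ and the Cauchy–Schwarz inequality.

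Suppose that $s>\Delta^2$ and that a maximizer of (5) has $S_j=\emptyset$. Give a uniformly random index to $j$ and remove it from the neighbors of $j$. The sum $\sum_k\sqrt{|S_k|}$ gains $1$. A neighbor $\ell$ loses at most $|S_\ell|^{-1/2}$, with probability $|S_\ell|/s$. The expected loss is thus at most $\Delta/\sqrt s<1$, which contradicts maximality. ∎

## IV. Steady-State Bias Analyses

### A. Behavior below the threshold

**Theorem 1.** *(Error bound free of the smallest eigenvalue)* Let $\mu_k=\mu$, $\lambda_k=\lambda$ and $R_k\in\mathcal R(\rho,\kappa)$ for all $k$. Set $\delta=1-\rho\beta$ if $\tau\le\mu\lambda$, and $\delta=1-\rho N$ otherwise. Assume that $\delta>0$ and $\lambda\le\sigma\delta^2/(144\kappa N^2)$. Then, for every node $k$ and every $T\ge1$,
$$\frac1T\sum_{n=0}^{T-1}\mathbb E\|h_{k,n}\|\le\frac{3}{\lambda\delta}\left(18Ns\kappa^2\lambda^2+\mu NL(\sigma+2\lambda)^2+\frac{\|H_0\|^2}{\mu T}\right).\tag{7}$$
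In particular, $B$ is bounded by the right-hand side without its last term.

*Proof:* Noise makes ties unlikely, so the largest entry of each row outside $S$ usually receives a full correction. On $S$, the corrected entries usually form an assignment. Appendix B compares the two contributions to (4). ∎

*Remark 1:* If $\rho\beta<1$, then $\lambda=\sqrt\mu$ and $\tau=\mu\lambda$ give $B=O(\sqrt\mu)$ as $\mu\to0$, uniformly over $\mathcal R(\rho,\kappa)$ and over all jointly $s$-sparse systems. The transient term in (7) is also free of $\eta$. Unregularized LMS is asymptotically unbiased, but its slowest mode has a time constant of order $1/(\mu\eta)$.

### B. Behavior above the threshold

We now build the example. Assume $\beta_c>1$ and fix an assignment that attains $\beta_c$. Let $U=\{k:S_k\ne\emptyset\}$, $\nu=|U|\ge2$, $s_k=|S_k|$ and $S=\{1,\dots,s\}$.

Given a real number $J\ge2\nu$, choose disjoint index sets $Z_k$ outside $S$, for $k\in U$, of sizes $P_k=\lceil J\sqrt{s_k}\rceil$. Their union $Z$ has size $P\ge J\sqrt s\,\beta_c$, and we require $L\ge s+P$. For $k\in U$, define $v_k\in\mathbb R^L$ as follows:

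1. For $m\in S_k$, set $v_{km}=-b_k$, where $b_k=(P_k+1)/s_k$.
2. For $m\in Z_j$, choose $v_{km}\in(1-1/P,1)$ so that $v_{\ell m}>v_{km}$ whenever $\ell$ is closer to $j$ than $k$ is, in the subgraph induced by $U$.
3. Set all other entries to zero.

The constraints in step 2 define a nonempty open set, so we can take these $\nu P$ numbers to be algebraically independent. For $0<\eta<1$, let
$$R_k=I-(1-\eta)\frac{v_kv_k^\top}{\|v_k\|^2}\quad(k\in U),\qquad R_k=I\quad(k\notin U).\tag{8}$$
Finally, let $w^\star_{km}=A$ for $m\in S_k$ and $w^\star_{km}=1$ for $m\in S\setminus S_k$, where
$$A=3\big(2\max_{k\in U}b_k+1\big)\frac{\Lambda}{\eta},\qquad\Lambda=\min_{k\in U}\frac{\lambda_k}{4\|v_k\|^2}.\tag{9}$$

To see the mechanism, suppose that every error is close to $tv_k$, with $1\ll t\ll A$. Each row of $Z$ then has a single peak in $U$, and node $k$ is corrected in $Z$ only on $Z_k$. These corrections pull its error back with a force of at most $P_k$. The corrections on $S_k$ push it outward with a force of $P_k+1$.

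**Theorem 2.** *(The order $1/\eta$ is attained)* Let $1/\beta_c<\rho<1$. There exist $J$, $L_0$, $\kappa$ and $c_0>0$, depending only on $(G,s,\rho)$, such that the following holds for all $L\ge L_0$. The covariances (8) belong to $\mathcal R(\rho,\kappa)$ for every $\eta\in(0,1)$. For every $\sigma>0$ and every admissible tuning that does not vary with $\eta$, the systems above satisfy
$$\liminf_{\eta\to0}\ \eta B\ge c_0\min_k\lambda_k.\tag{10}$$

*Proof:* Appendix C proves (10) for every $J\ge2\nu$. It remains to check (3). For $k\in U$ and $|\Omega|\le s$,
$$\|[v_k]_\Omega\|^2\le(J+2)^2+s,\qquad\|[v_k]_{Z\setminus\Omega}\|_1\ge J\sqrt s\,\beta_c-s-1.$$
Since $\rho\beta_c>1$, a large enough $J$ gives $\|[v_k]_\Omega\|\le\rho s^{-1/2}\|[v_k]_{Z\setminus\Omega}\|_1$. Write $h=tv_k+u$ with $u\perp v_k$. Then
$$\|[h]_\Omega\|\le\|u\|+\frac\rho{\sqrt s}\|[h-u]_{Z\setminus\Omega}\|_1\le\frac\rho{\sqrt s}\|[h]_{\Omega^c}\|_1+\big(1+\sqrt{P/s}\big)\|u\|.$$
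Since $\|u\|^2\le h^\top R_kh$, we can take $\kappa=1+\sqrt{P/s}$ and $L_0=s+P$. The case $R_k=I$ is immediate. ∎

**Corollary 1.** *(Sharp threshold)* Suppose that $\beta_c=\beta$, which holds if $s>\Delta^2$. Consider the supremum of $B$ over covariances in $\mathcal R(\rho,\kappa)$ and jointly $s$-sparse systems.

- If $\rho<1/\beta$, then for all $L$, $\kappa$ and $\sigma$, admissible tunings make this supremum arbitrarily small.
- If $\rho>1/\beta$, then for all large enough $L$ and $\kappa$, it is infinite for every admissible tuning.

*Proof:* Combine Remark 1 with Theorem 2. ∎

*Remark 2:* The example satisfies the assumptions of [5, Theorem 1], including equal supports and positive definite covariances. Above the threshold, the dependence of that theorem on $\eta$ is therefore optimal. By Lemma 1, no initialization avoids (10). The steady-state mean-square deviation, being at least $B^2$, is of order at least $\eta^{-2}$.

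## V. Examples and Comparisons

### A. Particular topologies

Proposition 1 and the two theorems give the following values.

| Connected network | Condition on $s$ | Critical value of $\rho$ |
|---|---|---|
| Complete graph | $N$ divides $s$ | $1/\sqrt N$ |
| Bipartite with a perfect matching | $s$ even | $\sqrt2/N$ |
| Arbitrary | $s\ge\chi$ | between $1/N$ and $\sqrt{2\chi}/N$ |

The first two lines refer to the best tuning. The last one holds for every prescribed $\tau$.

The two linked arrays in [5, Sec. VI-C] form a ladder with 20 nodes. For even $s$, the critical value of this topology is about $0.071$. The experiment reported there uses white inputs, for which the obstruction does not arise.

### B. Sparse eigenvalues

Say that $0\prec R\preceq I$ is *well conditioned at order $s'$* if $h^\top Rh\ge\|h\|^2/2$ for all $s'$-sparse $h$. In these terms, the network behaves as if the sparsity were $s\beta^2$, which is $sN^2/2$ on a ladder with $s$ even.

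**Corollary 2.** *(Effective sparsity)* If all $R_k$ are well conditioned at an order $s'\ge4s\beta^2$, then (3) holds with $\kappa=\sqrt2$ and $\rho\beta\le\sqrt{2/3}$. If $s\ge256\chi$ and $s'\le s\beta_c^2/64$, then (10) holds, for large enough $L$, with covariances that are well conditioned at order $s'$.

*Proof:* The first part uses the standard block decomposition [7, Ch. 6]. Split $\Omega^c$ into blocks $\Omega_1,\Omega_2,\dots$ of size $s'-s$, by decreasing magnitude of the entries of $h$. Then
$$\frac{\|[h]_{\Omega\cup\Omega_1}\|}{\sqrt2}\le\sqrt{h^\top Rh}+\sum_{j\ge2}\|[h]_{\Omega_j}\|\le\sqrt{h^\top Rh}+\frac{\|[h]_{\Omega^c}\|_1}{\sqrt{s'-s}},$$
and $s'-s\ge3s\beta^2$.

For the second part, take $J=\sqrt s\,\beta_c/8$, which is at least $2N$ by (6). For $|\Omega|\le s'\le J^2$, we have $\|[v_k]_\Omega\|^2\le(J+2)^2+J^2\le3.25J^2$, whereas $\|v_k\|^2\ge P-2\ge7J^2$. The matrices (8) are therefore well conditioned at order $s'$, and Appendix C applies. ∎

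### C. Comparison with other corrections

**Proposition 2.** *(Conditions independent of the network size)* Let $\mu_k=\mu$, $\lambda_k=\lambda$ and $R_k\in\mathcal R(\rho,\kappa)$. Suppose that a correction as in Lemma 1 satisfies, in every row,
$$\sum_kg_{km}\psi_{km}\ge\omega\sum_k|\psi_{km}|-N\mu\lambda\tag{11}$$
for some $\omega\in(\rho,1]$. Then (7) holds with $\delta=\omega-\rho$, for every $\lambda>0$.

*Proof:* See Appendix B. ∎

Three corrections satisfy (11):

- Non-cooperative soft thresholding, $g^{\rm soft}_{km}=\operatorname{sign}(\psi_{km})\min\{1,|\psi_{km}|/(\mu\lambda)\}$, has $\omega=1$. Removing all links from the example of Theorem 2 thus makes its bias bounded.
- The local $\ell_{2,1}$ subgradient $g_{km}=\psi_{km}/(\sum_{\ell\in\mathcal N_k}\psi_{\ell m}^2)^{1/2}$, with $0/0=0$, has $\omega=1/(\Delta+1)$. This follows from the Cauchy–Schwarz inequality, since the denominators sum to at most $(\Delta+1)\sum_k|\psi_{km}|$.
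- The mixture $\omega g^{\rm soft}+(1-\omega)g$, with $g$ given by (2), satisfies (11) on every graph, by (G1).

## VI. Conclusion

We determined when the smallest input eigenvalue can be removed from the bias bound of $\ell_{\infty,1}$ proximal diffusion LMS. For Gaussian data and $s>\Delta^2$, the critical null space constant is $1/\beta$. It is of order $1/N$ at bounded degree, whereas isolated nodes only need $\rho<1$. The exact threshold remains open when a value $\tau>\mu\lambda$ is imposed, when $\beta_c<\beta$, and when all nodes share one covariance. The boundary case $\rho=1/\beta$ and the reweighted algorithm are also left open.

## Appendix A: Proof of Lemma 1

We use the energy argument of adaptive filtering [13] and drop the indices. For a fixed vector $b$, the Gaussian fourth-moment formula gives
$$\mathbb E_n\{(b^\top x)^2e^2\}=b^\top Rb\,(q+\sigma^2)+2(b^\top Rh)^2\le3\,b^\top Rb\,(q+\sigma^2).\tag{12}$$
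Summing the identity over an orthonormal basis and using **A2**,
$$\mathbb E_nf=-\mu Rh,\qquad\mathbb E_n\|f\|^2\le\mu q+\mu^2L\sigma^2.\tag{13}$$
Hence $\mathbb E_n\|\tilde\psi\|^2\le\|h\|^2-\mu q+\mu^2L\sigma^2$. Expanding $\|\tilde\psi-\mu\lambda g\|^2$ gives (4).

We now use Harris' theorem in the following form [14]. Suppose that a chain satisfies $\mathbb E_nW_{n+1}\le rW_n+C$ for a function $W\ge0$ and some $r<1$. Suppose also that, on each sublevel set of $W$, its transition laws dominate a common nonzero measure. Then it has a unique invariant law, $W$ is integrable under this law, and the expectations of functions bounded by a multiple of $1+W$ converge to their stationary values.

Take $W=\|H\|^2$. The drift condition follows from (4), because $R_k\succ0$ and the last term grows at most linearly in $\|h_k\|$.

For $H_n$ in a bounded set, the density of $(x_k,e_k)$ is uniformly bounded below on compact sets. Restrict to $e_k\in[1,2]$ and change variables from $x_k$ to $\tilde\psi_k$. This shows that the law of $\tilde\psi_k$ dominates a fixed multiple of Lebesgue measure on the unit ball. These vectors are conditionally independent, and $H_{n+1}$ is a fixed function of them. The second condition follows.

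## Appendix B: Proofs of Theorem 1 and Proposition 2

In both cases, we find a function $M$ of $H_n$ with $M\ge\max_k\|[h_k]_{S^c}\|_1$ and
$$\mathbb E_n\sum_k\langle g_k,\tilde\psi_k\rangle\ge\frac\delta2M-3\kappa\sqrt s\sum_k\sqrt{q_k}-\mu NL(\sigma+\lambda).\tag{14}$$
We use the estimate
$$\mathbb E_n\|f_k\|_1\le\mu L\sqrt{q_k+\sigma^2}\le\sqrt{q_k}+\mu L\sigma.\tag{15}$$

**Inequality (14) for Theorem 1.** Let $M=\sum_{m\notin S}\max_k|h_{km}|$ and $\epsilon=3\sqrt{\kappa\lambda/\sigma}\le\delta/(4N)$.

Given the past, $x_k$ and the data of the other nodes, $\psi_{km}$ is Gaussian with standard deviation $\mu\sigma|x_{km}|$. For $a=a_{km}$ or $a=0$, the event $\big||\psi_{km}|-a\big|\le\mu\lambda$ confines $\psi_{km}$ to a set of length at most $4\mu\lambda$. Its probability given the past is therefore at most
$$\mathbb E\min\Big\{1,\frac{1.6\lambda}{\sigma|x_{km}|}\Big\}\le\sqrt{\frac{1.6\lambda}\sigma}\ \mathbb E|x_{km}|^{-1/2}\le\epsilon.\tag{16}$$
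Here we used that $x_{km}$ has variance at least $\kappa^{-2}$, and that $\mathbb E|X|^{-1/2}<2$ for a standard Gaussian $X$.

Consider a row $m\notin S$. With conditional probability at least $1-N\epsilon$, no node has $\big||\psi_{km}|-a_{km}\big|\le\mu\lambda$. On this event, (G3) applies to the largest entry of the row. By (G1), the rows outside $S$ contribute at least
$$(1-N\epsilon)M-\sum_k\mathbb E_n\|[f_k]_{S^c}\|_1$$
to the left-hand side of (14).

The rows in $S$ contribute at least $-\Gamma-\sum_k\mathbb E_n\|[f_k]_S\|_1$, where $\Gamma=\mathbb E_n\sum_k\sum_{m\in S}|g_{km}h_{km}|$. By (3),
$$\|[h_k]_S\|\le\rho M/\sqrt s+\kappa\sqrt{q_k}.$$
For any $\tau$, it follows that $\Gamma\le\rho NM+\kappa\sqrt s\sum_k\sqrt{q_k}$.

Now suppose that $\tau\le\mu\lambda$. The random sets $S_k'=\{m\in S:|\psi_{km}|>a_{km}\}$ form an assignment. If $m\in S\setminus S_k'$ and $g_{km}\ne0$, then (G2) gives $|\psi_{km}|\le\tau\le\mu\lambda$. By (16),
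$$\Gamma\le\mathbb E_n\sum_k\Big(\sqrt{|S_k'|}+\epsilon\sqrt s\Big)\|[h_k]_S\|\le(\rho\beta+N\epsilon)M+2\kappa\sqrt s\sum_k\sqrt{q_k}.$$
In either case, (14) follows from (15) and $2N\epsilon\le\delta/2$.

**Inequality (14) for Proposition 2.** Let $M=\sum_k\|[h_k]_{S^c}\|_1$. Up to the terms bounded in (15), the rows outside $S$ contribute at least $\omega M-NL\mu\lambda$ by (11). The rows in $S$ contribute at least $-\rho M-\kappa\sqrt s\sum_k\sqrt{q_k}$ by (3).

**From (14) to (7).** Sum (4) over $k$ and over $n<T$. Insert (14) and use $6\lambda\kappa\sqrt{sq}\le q/2+18s\kappa^2\lambda^2$. With a bar denoting the time average of the expectation,
$$\tfrac12\sum_k\overline{q_k}+\lambda\delta\,\overline M\le D,$$
where $D$ is the expression in parentheses in (7). By (3), $\|h_k\|\le2M+\kappa\sqrt{q_k}$. Since $D\ge18\kappa^2\lambda^2$, we conclude that
$$\overline{\|h_k\|}\le\frac{2D}{\lambda\delta}+\kappa\sqrt{2D}\le\frac{3D}{\lambda\delta}.$$

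## Appendix C: Proof of (10)

Throughout, $\eta$ is small enough. Constants $c,C>0$ may depend on the construction, on $L$, on $\sigma$ and on the tuning, but not on $\eta$ or on the initial state. A subscript marks a further dependence.

Write $h_k=t_kv_k+u_k$ with $u_k\perp v_k$. For $k\notin U$, set $v_k=0$ and $t_k=0$. The vector $t$ is indexed by $U$, where $\|v_k\|\ge1$. Let $\|u\|^2=\sum_k\|u_k\|^2$ and
$$Q=\sum_kq_k=\|u\|^2+\eta\sum_kt_k^2\|v_k\|^2.$$
For $k\in U$, put $\gamma_k=\mu_k\lambda_k/\|v_k\|^2$. Let $\zeta=\frac12\min_k\gamma_k$ and $\bar r=\Lambda/\eta$, and define the sets of states
$$\mathcal B=\{\min t\ge\bar r/3\},\qquad\mathcal E(r,K)=\{\min t\ge r,\ \|t\|_\infty\le Kr,\ \|u\|^2\le Kr\}.$$
We show that $\pi(\mathcal B)\to1$. Over a time of order $1/\eta$, the chain enters $\mathcal B$ with probability bounded below, and leaves it with vanishing probability.

### 1) Two deterministic estimates

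**Lemma 2.** Write $\tilde\psi_k=\theta_kv_k+y_k$ for any $\theta\in\mathbb R^U$, with $y_k=\tilde\psi_k$ outside $U$. Let $Y=\max_{k,m}|y_{km}|$.

(a) If $\min\theta\le\|\theta\|_\infty/(2P)$, then $\sum_k\langle g_k,\tilde\psi_k\rangle\ge\frac12\|\theta\|_\infty-C(1+Y)$.

(b) There are constants $\varepsilon\in(0,1]$ and $r_*>0$ with the following property. Let $k\in U$ and $r\ge r_*$, with $\min\theta\ge r$ and $\theta_k\le(1+\varepsilon)r$. Suppose that $|y_{\ell m}|\le\varepsilon r$ for all $\ell$ and all $m\in Z$, and that $|\tilde\psi_{\ell m}|\le A/3$ for all $\ell\in\mathcal N_k$ and $m\in S_k$. Then $\langle g_k,v_k\rangle\le-1$.

*Proof:* (a) For $m\in Z$, call *gap* the difference between the two largest of the numbers $|\theta_k|v_{km}$, $k\in U$. Suppose that $\theta\ne0$ and that $\nu$ gaps vanish. The tied pairs form a multigraph with $\nu$ edges on $\nu$ vertices, which contains a cycle. Multiplying the relations $|\theta_k|v_{km}=|\theta_\ell|v_{\ell m}>0$ around this cycle contradicts algebraic independence.

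By compactness, the $\nu$-th smallest gap is thus at least $c\|\theta\|_\infty$. Unless $\|\theta\|_\infty\le C(1+Y)$, property (G3) applies to the largest entry of at least $P-\nu+1$ rows. In all cases, (G1) shows that the rows outside $S$ contribute at least $(P-\nu)\|\theta\|_\infty-C(1+Y)$.

For $m\in S\setminus S_k$, we have $g_{km}\tilde\psi_{km}\ge-Y$. For $m\in S_k$, this product is nonnegative if $\tilde\psi_{km}\ge0$, and it is at least $-b_k\theta_k^+-Y$ otherwise. The rows in $S$ therefore contribute at least $-\sum_k(P_k+1)\theta_k^+-CY$.

Let $j$ minimize $\theta_j$. Since $P_j\ge2\nu$,
$$\sum_k(P_k+1)\theta_k^+\le\Big(P+\nu-P_j-1+\tfrac12\Big)\|\theta\|_\infty\le\Big(P-\nu-\tfrac12\Big)\|\theta\|_\infty.$$
Adding the two contributions proves (a).

(b) Choose $\varepsilon$ so that each inequality $v_{\ell m}>v_{km}$ in step 2 of the construction holds with margin $3\varepsilon$. Let $m\in Z_j$ with $j\ne k$, and let $\ell\in U$ be a neighbor of $k$ that is closer to $j$. Then
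$$\psi_{\ell m}\ge r(v_{\ell m}-\varepsilon)\ge r(v_{km}+2\varepsilon)\ge|\psi_{km}|,$$
and $\psi_{\ell m}>\tau$ if $r_*$ is large. Hence $g_{km}=0$ by (G2).

For $m\in S_k$, we have $\psi_{km}\ge2A/3$ and $a_{km}\le1+A/3$. Hence $g_{km}=1$ by (G3). It follows that $\langle g_k,v_k\rangle\le P_k-s_kb_k=-1$. ∎

### 2) Growth and persistence

**Lemma 3.** For every $K\ge1$ there is $C_K$ with the following property. If $H_0\in\mathcal E(r_0,K)$ with $C_K\le r_0\le\bar r$, then for all $T\ge\bar r/\zeta$,
$$\mathbb P(H_T\notin\mathcal B)\le C_K\big(1/r_0+T\eta^2\big).$$

*Proof:* For $k\in U$, split $t_{k,n}=\theta_{k,n}+\phi_{k,n}$, where $\phi_{k,0}=0$ and
$$\theta_{k,n+1}=(1-\mu_k\eta)\theta_{k,n}-\gamma_k\langle g_{k,n+1},v_k\rangle,\qquad\phi_{k,n+1}=(1-\mu_k\eta)\phi_{k,n}+\xi_{k,n}.$$
Here $\xi_{k,n}=\langle f_{k,n}-\mathbb E_nf_{k,n},v_k\rangle/\|v_k\|^2$ is a martingale difference. By (12), $\mathbb E_n\xi_{k,n}^2\le C\eta(1+Q_n)$.

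Let $r_n=\min\{r_0+\zeta n,\bar r\}$. Since the corrections are bounded,
$$|\theta_{k,n}|\le Kr_0+C\min\{n,1/\eta\}\le C_Kr_n.$$
As $\eta r_n\le\Lambda$, this gives $\eta\theta_{k,n}^2\le C_Kr_n$. It also gives $|\theta_{k,n+1}-\theta_{k,n}|\le C_K'$ for some constant $C_K'$.

*Fluctuations.* Project (1) orthogonally to $v_k$. Relation (13) and Young's inequality give
$$\mathbb E_n\|u_{k,n+1}\|^2\le(1-\mu_k/2)\|u_{k,n}\|^2+C(1+\eta t_{k,n}^2).$$
Let $\Theta_n=\max_{i\le n}\mathbb E\|u_i\|^2$ and $\Phi_n=\max_{i\le n}\mathbb E\|\phi_i\|^2$, where $i$ is the time index. Iterating the recursions for $u$ and $\phi$ yields
$$\Theta_n\le C_Kr_n+C\eta\Phi_n,\qquad\Phi_n\le C\Big(1+\max_{i\le n}\mathbb EQ_i\Big)\le C_Kr_n+C\Theta_n+C\eta\Phi_n.$$
For small $\eta$, it follows that $\Theta_n+\Phi_n\le C_Kr_n$.

Apply the decomposition of Lemma 2 to $\tilde\psi_{k,n+1}$, with $\theta=\theta_n$ and $y_k=u_{k,n}+\phi_{k,n}v_k+f_{k,n}$. Then $\mathbb EY_n^2\le C_Kr_n$. Call step $n$ *bad* if $Y_n>\varepsilon r_n/2$. This has probability at most $C_K/r_n$. Therefore
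$$X=(C_K'+\zeta)\sum_{n<T}\frac{\mathbf 1\{n\text{ is bad}\}}{r_n}\quad\text{satisfies}\quad\mathbb EX\le C_K\sum_{n<T}r_n^{-2}\le C_K\big(1/r_0+T\eta^2\big).$$

*Drift of the minimum.* Let $\underline\theta_n=\min\{r_n,\min\theta_n\}$. Suppose that $\underline\theta_n\ge r_n/2$ and that step $n$ is not bad. There are two cases.

- If $\theta_{k,n}\le(1+\varepsilon)\underline\theta_n$, then $\theta_{k,n}\le2\bar r$. Since $Y_n\le\bar r$, definition (9) shows that Lemma 2(b) applies with $r=\underline\theta_n$. As $\mu_k\eta\theta_{k,n}\le\gamma_k/2$, we get $\theta_{k,n+1}\ge\underline\theta_n+\zeta$.
- Otherwise, $\theta_{k,n+1}\ge(1+\varepsilon)\underline\theta_n-C_K'\ge\underline\theta_n+\zeta$, provided that $r_0$ is large.

The deficit $r_n-\underline\theta_n$ thus does not increase at such a step. It starts at zero, and increases by at most $C_K'+\zeta$ at a bad step. On the event $X\le1/2$, induction and the monotonicity of $r_n$ give $r_n-\underline\theta_n\le r_nX\le r_n/2$ for all $n\le T$. In particular, $\min\theta_T\ge\bar r/2$.

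Finally, $\mathbb P(\|\phi_T\|>\bar r/6)\le C_K/\bar r\le C_K/r_0$. Markov's inequality for $X$ completes the proof. ∎

### 3) Leaving a bounded set

**Lemma 4.** There is a constant $K_*\ge1$ with the following property. For all $D,r>0$, there exist $r_0\ge r$, an integer $j$ and $p>0$, independent of $\eta$, such that $\mathbb P(H_j\in\mathcal E(r_0,K_*))\ge p$ whenever $\|H_0\|\le D$.

*Proof:* Suppose that $H_n$ and some targets $o_k\perp v_k$ are bounded independently of $\eta$. Then, with conditional probability bounded below independently of $\eta$,
$$\|\tilde\psi_{k,n+1}-t_{k,n}v_k-o_k\|\le\min\{1,\zeta\}\quad\text{for all }k.\tag{17}$$
Indeed, it suffices that $x_k$ be close to $(o_k-u_k)/\mu_k$ and that $e_k$ be close to $1$. The component of $x_k$ orthogonal to $v_k$ is standard Gaussian. Its component along $v_k$ is independent and centered, with variance at most $1$. Given $x_k$, the error $e_k$ is Gaussian with bounded mean and variance $\sigma^2$.

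Let $r'=\max\{r_*,1/\varepsilon\}$. For $k\in U$, let $\iota_k$ be a coordinate vector with index in $S_k$, and take
$$o_k=(r'-t_{k,n})\big(v_k+\|v_k\|^2\iota_k/b_k\big),$$
which is orthogonal to $v_k$. Take $o_k=0$ outside $U$.

On the event (17), Lemma 2(b) applies to every $k\in U$ with $\theta\equiv r'$, because $A\to\infty$ as $\eta\to0$. Each $t_k$ then increases by an amount in $[\zeta,C]$, and the new state is again bounded independently of $\eta$.

Perform $j-1$ such steps, followed by one step with all $o_k=0$. The resulting state satisfies
$$\min t\ge\zeta(j-1)-D-C,\qquad\|t\|_\infty\le D+Cj,\qquad\|u\|\le C,$$
where $C$ does not depend on $D$ or $j$. Take $j$ large and $r_0=\zeta j/2$. ∎

### 4) Entering $\mathcal B$

**Lemma 5.** For every $K\ge1$ there exist $T_K\ge\Lambda/\zeta$ and $p_K>0$ such that, with $T=\lceil T_K/\eta\rceil$, we have $\mathbb P(H_T\in\mathcal B)\ge p_K$ whenever $Q_0\le K/\eta$.

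*Proof:* Let $V^2=\sum_k\|h_k\|^2/(\mu_k\lambda_k)$. Decompose $\tilde\psi_{k,n+1}$ with $\theta=t_n$, so that $\mathbb E_nY\le C(1+\sqrt{Q_n})$. Relation (4) always gives
$$\mathbb E_nV_{n+1}^2-V_n^2\le C-c\|u_n\|^2+C\|t_n\|_\infty.$$
If $\min t_n\le\|t_n\|_\infty/(2P)$, Lemma 2(a) replaces the last term by $-\|t_n\|_\infty$.

We have $V\le C(1+\|u\|^2+\|t\|_\infty)$. For a large constant $K_1$, the drift of $V^2$ is therefore at most $C-cV_n$ outside the set
$$\mathcal C=\{\min t>\|t\|_\infty/(2P),\ \|u\|^2\le K_1\|t\|_\infty\}.$$
By Jensen's inequality, there is a constant $V_*$ such that $\mathbb E_nV_{n+1}\le V_n-c$ outside $\mathcal C\cup\{V\le V_*\}$.

Let $n^*$ be the hitting time of this union. Optional stopping gives $\mathbb E\{V_{n^*}+cn^*\}\le V_0\le C_K/\eta$. With probability at least $1/2$, both $n^*$ and $V_{n^*}$ are thus at most $C_K/\eta$. We work on this event.

If $H_{n^*}\in\mathcal C$, then $H_{n^*}\in\mathcal E(r_0,K_2)$, where $r_0=\min\{\min t_{n^*},\bar r\}$ and $K_2\ge K_*$ depends on $K$ but not on $\eta$. Let $r^\dagger$ be four times the constant of Lemma 3 for $K_2$. If $r_0<r^\dagger$, or if $V_{n^*}\le V_*$, the state is bounded independently of $\eta$, and Lemma 4 applies.

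In all cases, with probability bounded below, the chain reaches a set $\mathcal E(r_0,K_2)$ with $r^\dagger\le r_0\le\bar r$ by time $C_K/\eta$. Choose $T_K$ so that at least $\bar r/\zeta$ steps remain. By the strong Markov property and Lemma 3, it then lies in $\mathcal B$ at time $T$ with conditional probability at least $3/4-O(\eta)$. ∎

### 5) The invariant law

Start the chain from $\pi$. Taking expectations in (4) and using $Q\ge\eta\|H\|^2$ gives $\mathbb EQ\le C+C\sqrt{\mathbb EQ/\eta}$. Hence
$$\mathbb EQ\le C/\eta.\tag{18}$$

Fix $K$ and take $T$ from Lemma 5. For any $K'$, the set $\mathcal B\cap\{Q\le K'/\eta\}$ is contained in $\mathcal E(\bar r/3,K'')$, with $K''$ independent of $\eta$. Lemma 5, stationarity, Lemma 3 and (18) yield
$$p_K\,\pi\big(\{Q\le K/\eta\}\setminus\mathcal B\big)\le\mathbb P(H_0\notin\mathcal B,\,H_T\in\mathcal B)=\mathbb P(H_0\in\mathcal B,\,H_T\notin\mathcal B)\le\frac C{K'}+C_{K,K'}\,\eta.$$
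Letting $\eta\to0$ and then $K'\to\infty$ shows that $\limsup_{\eta\to0}\pi(\mathcal B^c)\le C/K$. Since $K$ is arbitrary, $\pi(\mathcal B)\to1$.

For $k\in U$, (18) gives $\mathbb E(\eta t_k)^2\le C$. By the Cauchy–Schwarz inequality,
$$\eta B\ge\eta\,\mathbb Et_k\ge\frac\Lambda3\,\pi(\mathcal B)-C\sqrt{\pi(\mathcal B^c)}\ \longrightarrow\ \frac\Lambda3.$$
This proves (10) with $c_0=1/(12\max_k\|v_k\|^2)$.
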